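# The Price of Localization in Fixed-Confidence Best-Arm Identification with 1-Bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax sample complexity of best-arm identification from 1-bit feedback when rewards have variance at most $\sigma^2$ and the means are known only to lie in $[-\lambda,\lambda]$. Luong et al. handle this case by locating every arm, which adds order $K\log(\lambda/\sigma)$ queries, and they ask whether localization can be weakened or removed. We show that the optimal number of set queries is

$$
\Theta\!\left(K\frac{\sigma^2}{\varepsilon^2}\log\frac{\sigma}{\varepsilon}\log\frac1\delta+\min\Big\{\log\frac\lambda\sigma,\;K\log\log\frac\lambda\sigma\Big\}\right).
$$

With few arms, the dependence on the range is therefore exponentially smaller than the cost of locating one mean. Our main result is the matching lower bound, which holds even for Gaussian or deterministic rewards. It shows that the saving disappears completely, including in the leading constant, once $K\gg\log(\lambda/\sigma)/\log\log(\lambda/\sigma)$. As a by-product, finding which of $K$ players holds the largest $n$-bit number has randomized blackboard complexity $\Theta(K+\min\{n,K\log n\})$.

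## 1 Introduction

In fixed-confidence best-arm identification (BAI), a learner samples $K$ distributions until it can name one whose mean is nearly the largest [6]. Luong et al. [1] introduced a finite-variance version in which each sample is seen only through one yes/no question. They assume an *anchor* for every arm, that is, a known point within $\sigma$ of its mean, and they obtain nearly matching upper and lower bounds.

Without anchors, their algorithms first run a noisy binary search on each arm. The resulting term $K\log(\lambda/\sigma)$ has no counterpart in their lower bound. It might seem unavoidable, since estimating one mean needs $\Omega(\log(\lambda/\sigma))$ queries of any kind [2]. However, BAI asks only for the name of an arm.

There are two ways to exploit this. The learner can compare arms without locating any of them, at a doubly logarithmic cost per arm. Alternatively, it can locate the largest mean once and use that point as the anchor for all competitive arms. We implement both strategies and prove that no algorithm improves on the better of the two by more than a constant factor.

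### 1.1 Problem setting

There are $K\ge2$ arms. Arm $k$ produces i.i.d. rewards with mean $\mu_k\in[-\lambda,\lambda]$ and variance at most $\sigma^2$. The parameters $\lambda\ge8\sigma>0$ are known, and no anchors are given. Fix a best arm $k^\star$, with mean $\mu^\star$.

**Remark 1 (Role of assumptions).** This is the anchor-free setting of [1, Remark 1]. Our upper bounds allow ties, while our hard instances have a unique best arm. Some bound on the range is necessary: by Theorem 11, without one the expected stopping time is unbounded even over pairs of Gaussian arms with gap at least $\sigma$.

**1-bit interaction model.** In round $t$ the learner picks an arm $k_t$ and a measurable set $A_t$, using its past observations and internal randomness. It observes $\mathbf 1\{X\in A_t\}$ for a fresh reward $X$ of that arm. We call this a *set query*, and a *threshold query* when $A_t$ is a half-line.

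**Objective.** An arm is $\varepsilon$-optimal if its mean is at least $\mu^\star-\varepsilon$. An algorithm is $(\varepsilon,\delta)$-PAC if, on every instance, its stopping time $\tau$ is almost surely finite and it returns an $\varepsilon$-optimal arm with probability at least $1-\delta$. Let $N_{\rm set}$ and $N_{\rm thr}$ denote the infimum of $\sup_\nu\mathbb E_\nu[\tau]$ over PAC algorithms using set and threshold queries, respectively.

Unless stated otherwise, $0<\varepsilon\le\sigma$ and $0<\delta<1/4$. Auxiliary failure probabilities $\gamma$ lie in $(0,1/2]$, and hidden constants are absolute. We write

$$
\Lambda:=\log_2\frac\lambda\sigma,\qquad \psi(\eta):=\frac{\sigma^2}{\eta^2}\log\frac{e\sigma}{\eta},\qquad S:=K\,\psi(\varepsilon)\log\frac1\delta .
$$

### 1.2 Contributions

**A comparison primitive that locates neither arm.** Section 2 compares two finite-variance means at the usual 1-bit statistical rate plus $O(\log\Lambda)$ queries (Theorem 4).

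**Anchor-free BAI algorithms.** Section 3 gives a set-query algorithm of cost $O(S+K\log\Lambda)$ and a threshold algorithm of cost $O(S+\Lambda)$ (Theorems 6 and 8). The gap-adaptive bound of [1] also holds with $\min\{\Lambda,K\log\Lambda\}$ in place of $K\Lambda$ (Proposition 10).

**A matching lower bound with a sharp transition.** Section 4 contains our main results, Theorems 11 and 12. For $\varepsilon\le\sigma/12$, Theorem 11 completes the characterization

$$
N_{\rm set}=\Theta\big(S+\min\{\Lambda,K\log\Lambda\}\big).
$$

When $S=o(\Lambda)$ and $\delta\to0$, the ratio $N_{\rm set}/\Lambda$ tends to $0$ for $K\ll\Lambda/\log\Lambda$ and to $1$ for $K\gg\Lambda/\log\Lambda$ (Corollary 13).

Complete proofs are in the appendices.

### 1.3 Related work

**Fixed-confidence best-arm identification.** The closest work is [1], whose estimator and $\Omega(S)$ lower bound we use. Avoiding a $\log K$ factor through geometrically shrinking tolerances is standard [6]. We use the knockout form of this idea [7, 8].

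**1-bit mean estimation and threshold queries.** Lau and Scarlett [2] found the optimal rates for one mean, including an additive $\Theta(\Lambda)$ term. Non-adaptive set queries attain the same rates [4, 5]. In particular, Miao [4] estimates periodic residues of the reward, as we do, but decodes them using a full localization. For quantile bandits, Lau and Scarlett [3] proved a logarithmic range lower bound for threshold queries on two deterministic arms. Our threshold lower bound is that observation, and it does not extend to set queries.

**Communication complexity of comparison.** Two players can compare $n$-bit numbers with $O(\log n)$ bits by hashing and noisy search [8, 9], and our primitive adapts this protocol. The bound is tight [10–12]. Our hard instances are a many-player version of the common-prefix inputs familiar from that literature.

Watson [13] proved a tight two-party bound for the majority of many comparisons. Gao et al. [14] showed that deterministic maximum finding takes $\Theta(K+n)$ unary predicates. Braverman and Oshman [15] established a logarithmic many-player overhead for set disjointness on a blackboard. We know of no earlier tight randomized bound for identifying the holder of the maximum. Splitting the players into two groups cannot give one, because each group can take its own maximum and finish with $O(\log n)$ bits.

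## 2 A 1-bit comparison primitive

We first locate a mean modulo a period, then refine this residue, and finally compare the resulting estimates by hashing.

### 2.1 Hidden anchors

Fix an arm with reward $X$ and mean $\mu$. Given a lattice $u+p\sigma\mathbb Z$, let $\operatorname{rd}(x)$ be its point nearest to $x$, with ties broken upward.

**Lemma 2 (Hidden anchor).** *Let $p\ge2$ be an integer. With $O(p\log(p/\gamma))$ set queries one can choose $u$ so that, with probability at least $1-\gamma$, the lattice $u+p\sigma\mathbb Z$ contains a point $c$ with $|c-\mu|\le7\sigma$. For any such $u$ and $c$, the residue $R:=X-\operatorname{rd}(X)$ satisfies*

$$
\Pr(\operatorname{rd}(X)\ne c)\le\frac{200}{p^2},\qquad \mathbb E[R^2]\le50\sigma^2,\qquad |c+\mathbb E[R]-\mu|\le\frac{200\sigma}{p}.
$$

The learner does not know $c$. A fresh reward almost always rounds to $c$, so queries can still refer to it.

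### 2.2 Hidden estimates

**Lemma 3 (Hidden estimate).** *Let $0<\eta\le\sigma$ and $p=\lceil1600\sigma/\eta\rceil$. With $O(\psi(\eta)\log(1/\gamma))$ set queries one can compute $u$ and $\hat r$ such that, with probability at least $1-\gamma$, some $c\in u+p\sigma\mathbb Z$ satisfies*

$$
|c+\hat r-\mu|\le\eta/4,\qquad \Pr(\operatorname{rd}(X)\ne c)\le10^{-4}.
$$

We call $\hat\mu:=c+\hat r$ the *hidden estimate*. The learner knows it modulo $p\sigma$.

### 2.3 Comparing two arms

**Theorem 4 (Comparison without localization).** *For $0<\eta\le\sigma$ there is a routine* Compare$(k,l,\eta,\gamma)$ *that always uses*

$$
O\big(\psi(\eta)\log(1/\gamma)+\log\Lambda\big)
$$

*set queries. With probability at least $1-\gamma$, it returns an arm in $\{k,l\}$ whose mean is at least $\max\{\mu_k,\mu_l\}-\eta$.*

**Remark 5 (Comparison with [2]).** Estimating either mean requires an additive term of order $\Lambda$. Comparing the two requires only $\log\Lambda$.

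## 3 1-bit BAI algorithms and upper bounds

Both algorithms use a knockout tournament. In round $r=1,2,\dots$, the surviving arms are paired, and an unpaired arm advances automatically. Each pair is compared with parameters

$$
\eta_r=\frac\varepsilon3\Big(\frac34\Big)^r,\qquad \gamma_r=2^{-r}\delta .
$$

The last survivor is returned.

### 3.1 No anchor

HashKnockout decides every match by Theorem 4.

**Theorem 6 (Set-query upper bound).** HashKnockout *is $(\varepsilon,\delta)$-PAC and always uses $O(S+K\log\Lambda)$ set queries.*

### 3.2 One common anchor

A binary search for $\mu^\star$ needs to know whether *some* arm lies above the current threshold. Polling all arms would cost $K$ queries per step. Instead, an adversarial bandit algorithm chooses one arm to answer and is rewarded when the answer is yes. Its regret controls the number of false answers, and the search tolerates a constant fraction of them.

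**Lemma 7 (Common anchor).** *With $O(\Lambda+K\log(1/\gamma))$ threshold queries one can find $c$ such that $|c-\mu^\star|\le60\sigma$ with probability at least $1-\gamma$.*

AnchorKnockout computes this point and then runs the tournament. In each match it discards arms far below $c$ and estimates the others with anchor $c$.

**Theorem 8 (Threshold upper bound).** AnchorKnockout *is $(\varepsilon,\delta)$-PAC and always uses $O(S+\Lambda)$ threshold queries.*

### 3.3 Discussion of the sample complexity

**The leading constant.** Combining the two algorithms gives the constant that Theorem 12 will match.

**Proposition 9.** *If $\Lambda\to\infty$, $K\ge\Lambda/\log\Lambda$ and $S=o(\Lambda)$, then $N_{\rm set}\le(1+o(1))\Lambda$.*

**Gap adaptivity.** As in [1], set $\Delta_k=\mu^\star-\mu_k$ for $k\ne k^\star$ and $\Delta_{k^\star}=\min_{k\ne k^\star}\Delta_k$. Let $\overline\Delta_k=\min\{\max\{\Delta_k,\varepsilon\},\sigma\}$ and $H_{\rm gap}=\sum_k\psi(\overline\Delta_k)$.

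**Proposition 10.** *There is an $(\varepsilon,\delta)$-PAC set-query algorithm that, with probability at least $1-\delta$, satisfies*

$$
\tau=O\Big(H_{\rm gap}\Big[\log\frac K\delta+\log\log\frac{e^e\sigma}{\varepsilon}\Big]+\min\{\Lambda,K\log\Lambda\}\Big).
$$

## 4 Lower bound

Let $n$ be the largest even integer with $n\le\Lambda-1$, so that $n\ge\max\{2,\Lambda/3\}$. A binary string $s$ of length at most $n$ names a dyadic interval with midpoint

$$
\phi(s):=\sum_{j\le|s|}s_j2^{-j}+2^{-|s|-1}.
$$

For $x\in\{0,1\}^n$, write $x_{<j}$ for its first $j-1$ bits. Then $\phi(x_{<j})<\phi(x)$ if $x_j=1$, and $\phi(x_{<j})>\phi(x)$ if $x_j=0$. In either case the difference is at least $2^{-n-1}\ge\sigma/\lambda$.

Fix $1\le m\le K-1$ and any noise law with mean zero and variance at most $\sigma^2$. Number the arms from $0$. Given $x$ and positions $j_1,\dots,j_m$, set

$$
\mu_0=\lambda\phi(x),\qquad \mu_i=\lambda\phi(x_{<j_i})\quad(1\le i\le m).
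$$

Any remaining arms have mean $-\lambda$. Each reward is its mean plus independent noise.

The family $\mathcal F_m$ consists of the instances in which $x$ has exactly $n/2$ ones and $x_{j_i}=0$ for at most one $i$. That arm $i$ is best if it exists, and otherwise arm $0$ is best. Every gap is at least $\sigma$, so $H_{\rm gap}=K$.

**Theorem 11 (Range lower bound).** *Let $\varepsilon<\sigma$ and $\delta\le1/3$. Every set-query algorithm that is $(\varepsilon,\delta)$-PAC on $\mathcal F_{K-1}$ satisfies*

$$
\max_{\nu\in\mathcal F_{K-1}}\mathbb E_\nu[\tau]=\Omega\big(K+\min\{\Lambda,K\log\Lambda\}\big).
$$

The idea is as follows. Before returning arm $0$, the learner must be convinced that $x_{j_i}=1$ for every challenger $i$. With $o(\log n)$ queries per arm, a typical $j_i$ still has $n^{1-o(1)}$ possible values, and the learner must certify most of the corresponding bits of $x$.

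This would be cheap if the challengers' sets of possible values overlapped heavily. But their expected normalized overlap equals $\Pr(j_i=j_l)$, which no algorithm can change. The transcript therefore predicts many distinct bits of $x$, and so it must be long.

**Theorem 12 (Many arms force localization).** *Let $\varepsilon<\sigma$, $\Lambda\to\infty$, $\delta\to0$ and $K\log\Lambda/\Lambda\to\infty$. For a suitable $m$, every set-query algorithm that is $(\varepsilon,\delta)$-PAC on $\mathcal F_m$ satisfies*

$$
\max_{\nu\in\mathcal F_m}\mathbb E_\nu[\tau]\ge(1-o(1))\Lambda .
$$

The proof shows more. With deterministic rewards, any such algorithm using $O(\Lambda)$ queries acquires $(1-o(1))\Lambda$ bits of information about $\mu^\star$ under the hard prior.

**Corollary 13 (Minimax sample complexity).** *For $\varepsilon\le\sigma/12$ and $\delta<1/4$,*

$$
N_{\rm set}=\Theta\big(S+\min\{\Lambda,K\log\Lambda\}\big),\qquad N_{\rm thr}=\Theta(S+\Lambda).
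$$

*If moreover $\Lambda\to\infty$, $\delta\to0$ and $S=o(\Lambda)$, then*

$$
\frac{N_{\rm set}}{\Lambda}\longrightarrow\begin{cases}0,& K\log\Lambda/\Lambda\to0,\\ 1,& K\log\Lambda/\Lambda\to\infty.\end{cases}
$$

For example, the second limit applies to $K=\lceil\Lambda/\sqrt{\log\Lambda}\rceil$, $\varepsilon=\sigma/12$ and $\delta=1/\log\Lambda$.

**Corollary 14 (Blackboard argmax).** *Suppose each of $K\ge2$ players holds a $b$-bit integer, where $b\ge3$. Naming a player with the largest number, with public coins and error at most $1/3$, takes $\Theta(K+\min\{b,K\log b\})$ bits on a shared blackboard.*

## 5 Conclusion

The localization term $K\Lambda$ of [1] can be reduced to order $\Lambda$ with threshold queries and to order $\min\{\Lambda,K\log\Lambda\}$ with set queries. Neither can be reduced further. We have not determined the leading constant in the window $K\asymp\Lambda/\log\Lambda$, or the range dependence when the variance bound is unknown.

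## References

[1] K. Luong, Dinh Thai Son, H. Ta, H. T. Tran and T. Q. Dam. Nearly optimal fixed-confidence best-arm identification with 1-bit feedback. arXiv:2610.02771, 2026.

[2] I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

[3] I. Lau and J. Scarlett. Quantile multi-armed bandits with 1-bit feedback. *ALT*, 2025.

[4] Y. Miao. Universal refinement without interaction: order-optimal 1-bit mean estimation. arXiv:2607.24358, 2026.

[5] I. Lau and J. Scarlett. Non-adaptive 1-bit mean estimation: minimax rates and the sample–interval tradeoff. arXiv:2609.08564, 2026.

[6] E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

[7] M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.

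[8] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[9] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[10] E. Viola. The communication complexity of addition. *Combinatorica*, 2015.

[11] M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. *Algorithmica*, 2016.

[12] S. N. Ramamoorthy and M. Sinha. On the communication complexity of greater-than. *Allerton*, 2015.

[13] T. Watson. Communication complexity of statistical distance. ECCC TR16-170, 2016.

[14] F. Gao, L. J. Guibas, D. G. Kirkpatrick, W. T. Laaser and J. Saxe. Finding extrema with unary predicates. *Algorithmica*, 1993.

[15] M. Braverman and R. Oshman. On information complexity in the broadcast model. *PODC*, 2015.

[16] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

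[17] J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Tools

We use three earlier results.

**Fact A** ([1, Lemmas 3 and 4]). If $\mathbb E[W^2]\le s^2$ and $L\ge s$, one randomized threshold query to $W$ yields a statistic $Z$ with $|\mathbb E Z-\mathbb EW|\le s^2/(2L)$ and $\operatorname{Var}Z\le3s^2\log(eL/s)$.

For $\eta\le s$, take $L=s^2/\eta$ and apply median-of-means. This estimates $\mathbb EW$ within $\eta$, with probability at least $1-\gamma$, from a fixed number $O((s/\eta)^2\log(es/\eta)\log(1/\gamma))$ of queries.

**Fact B** ([1, Theorem 12]). Let $\Delta\le\sigma/4$, $\varepsilon<\Delta/2$ and $\delta<1/4$. Any set-query algorithm that is $(\varepsilon,\delta)$-PAC for variances at most $\sigma^2$ and means in $[-\sigma,\sigma]$ has, on some such instance,

$$
\mathbb E[\tau]=\Omega\Big(K\frac{\sigma^2}{\Delta^2}\log\frac\sigma\Delta\log\frac1\delta\Big).
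$$

**Fact C** ([16], [17, Theorem 1]). There are an absolute constant $C_0$ and a $K$-armed adversarial bandit algorithm with the following property. Let the rewards $Y_{t,k}\in[0,1]$ be chosen, possibly at random, with knowledge of earlier rounds but not of the current action $k_t$. Then, for every horizon $D$ and every fixed arm $k$,

$$
\mathbb E\sum_{t\le D}(Y_{t,k}-Y_{t,k_t})\le C_0\sqrt{KD}.
$$

We also use a case of the Azuma–Hoeffding inequality. If $V_1,\dots,V_q\in[0,1]$ each have conditional mean at most $1/24$ given the past, then

$$
\Pr\Big(\sum_iV_i>q/12\Big)\le e^{-q/288}.\tag{1}
$$

The next lemma is the backtracking search of [8], stated for arbitrarily placed errors.

**Lemma 15 (Search with false answers).** *Let $j^\star\in\{0,\dots,2^d-1\}$ be unknown and let $T\ge2d$ be an integer. A deterministic strategy asks $3T$ questions "is $j^\star\ge j$?", with $0\le j\le2^d$, and finds $j^\star$ whenever at most a $1/12$ fraction of the answers are false.*

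*Proof.* Take the binary tree of dyadic integer intervals in $[0,2^d)$, and attach below each leaf an infinite path of copies of it. Start at the root.

At a node $[a,b)$, ask about $a$, $b$ and $\lfloor(a+b)/2\rfloor$. If the first two answers are yes and no, move to the child indicated by the third answer, or to the only child. Otherwise move to the parent, staying put at the root. After $T$ steps, output the current left endpoint.

Let $v$ be the node at depth $T$ whose interval contains $j^\star$. A step with three true answers decreases the distance to $v$ by one. Any other step increases it by at most one, and there are at most $T/4$ such steps. The final distance is thus at most $T-3T/4+T/4\le T-d$. Hence the walk ends at the leaf $\{j^\star\}$ or one of its copies. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 2

For each $u\in\{0,\sigma,\dots,(p-1)\sigma\}$, let $A_u$ be the set of points within $4\sigma$ of $u+p\sigma\mathbb Z$. One of these lattices passes within $\sigma$ of $\mu$, and for it Chebyshev's inequality gives $\Pr(X\in A_u)\ge8/9$. A lattice farther than $7\sigma$ from $\mu$ has $\Pr(X\in A_u)\le1/9$.

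Query each set $O(\log(p/\gamma))$ times and choose the one with the largest empirical frequency. With probability at least $1-\gamma$, all frequencies are accurate to $1/3$. The chosen lattice then contains a suitable $c$.

Put $W=X-c$, so that $\mathbb E[W^2]\le50\sigma^2$. If $\operatorname{rd}(X)\ne c$, then $|W|\ge p\sigma/2$, which gives the first bound. The second follows from $|R|\le|W|$. For the third, take expectations in

$$
|W-R|\le2|W|\,\mathbf 1\{|W|\ge p\sigma/2\}\le\frac{4W^2}{p\sigma}.\qquad∎
$$

### B.2 Proof of Lemma 3

Apply Lemma 2 with failure probability $\gamma/2$. Our choice of $p$ gives $200\sigma/p\le\eta/8$ and $200/p^2<10^{-4}$.

A threshold query to $R$ is a set query to $X$. Fact A with $s=8\sigma$ therefore provides $\hat r$ with $|\hat r-\mathbb ER|\le\eta/8$, except with probability $\gamma/2$. Each stage costs $O(\psi(\eta)\log(1/\gamma))$. ∎

### B.3 Proof of Theorem 4

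Apply Lemma 3 to each arm with failure probability $\gamma/4$, and condition on success. Let $\ell=\lceil\log_2(8\lambda/\eta)\rceil$. For $i\in\{k,l\}$, define the $\ell$-bit integer

$$
v_i:=\lfloor2(\hat\mu_i+2\lambda)/\eta\rfloor .
$$

If $v_k\ge v_l$, then $\hat\mu_k>\hat\mu_l-\eta/2$, and hence $\mu_k>\mu_l-\eta$. By symmetry, it suffices to find an arm with the larger value of $v_i$.

The learner knows the function

$$
f_i(x):=\lfloor2(\operatorname{rd}_i(x)+\hat r_i+2\lambda)/\eta\rfloor\bmod2^\ell .
$$

On a fresh reward of arm $i$, it equals $v_i$ with probability at least $1-10^{-4}$. Thus one set query evaluates any Boolean function of $v_i$ with error at most $10^{-4}$.

Let $j^\star\le\ell$ be the length of the common prefix of $v_k$ and $v_l$, starting from the most significant bit. We answer "is $j^\star\ge j$?" as follows. If $j>\ell$, answer no. Otherwise draw six independent uniformly random parities of the first $j$ bits, evaluate each on both arms, and answer yes if all six pairs agree. Conditionally on the past, this answer is false with probability at most

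$$
2^{-6}+12\cdot10^{-4}<1/24.
$$

By Lemma 15 and (1), $O(\log\ell+\log(1/\gamma))$ queries find $j^\star$ except with probability $\gamma/4$.

If $j^\star=\ell$, return either arm. Otherwise determine bit $j^\star+1$ of $v_k$ by a majority vote with error $\gamma/4$, and return $k$ exactly when this bit is $1$.

The total failure probability is at most $\gamma$. All query budgets are fixed in advance, and $\log\ell=O(\log\Lambda+\log(e\sigma/\eta))$. This gives the stated cost. ∎

## Appendix C. Proofs for Section 3

### C.1 The tournament: proof of Theorem 6

**Lemma 16 (Knockout).** *Suppose a comparison routine always costs $O(\psi(\eta)\log(1/\gamma)+M)$. Suppose also that it has the accuracy guarantee of Theorem 4 whenever one of its two arms is $\varepsilon$-optimal. Then the tournament is $(\varepsilon,\delta)$-PAC and costs $O(S+KM)$.*

*Proof.* In each round, follow the match of a best surviving arm. As long as these matches succeed, the best mean after round $r$ is at least $\mu^\star-\sum_{s\le r}\eta_s\ge\mu^\star-\varepsilon$. The guarantee therefore applies to the next such match. The probability of any failure is at most $\sum_r\gamma_r\le\delta$.

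There are $K-1$ matches in total, and at most $2^{1-r}K$ in round $r$. Finally,

$$
\sum_{r\ge1}2^{1-r}K\,\psi(\eta_r)\log\frac1{\gamma_r}=O\Big(S\sum_{r\ge1}r^2(8/9)^r\Big)=O(S).\qquad∎
$$

Theorem 6 follows from Theorem 4 with $M=\log\Lambda$.

### C.2 Proof of Lemma 7

Let $d=\lceil\Lambda\rceil$. For each $u\in\{0,20\sigma,40\sigma\}$, consider the grid

$$
\theta_j=-\lambda-u+60\sigma j,\qquad 0\le j\le2^d.
$$

Points of different grids are at least $20\sigma$ apart. Hence at least two grids are *safe*, meaning that all their points are at distance at least $10\sigma$ from $\mu^\star$.

On each grid, run Lemma 15 to find the largest $j^\star$ with $\theta_{j^\star}\le\mu^\star$. Let $\vartheta_t$ be the threshold in question $t$, so that the true answer is $B_t=\mathbf 1\{\mu^\star\ge\vartheta_t\}$. Define $Y_{t,k}=\mathbf 1\{X_{t,k}\ge\vartheta_t\}$ using fresh rewards. The algorithm of Fact C selects $k_t$, and we pass the observed bit $Y_{t,k_t}$ to the search. We restart the bandit algorithm after every block of $D$ questions.

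Consider a safe grid. The indicator of a false answer is

$$
|Y_{t,k_t}-B_t|=(B_t-Y_{t,k^\star})+(Y_{t,k^\star}-Y_{t,k_t})+2(1-B_t)Y_{t,k_t}.
$$

By Chebyshev's inequality, the first term has conditional mean at most $0.01$. If $B_t=0$, every mean is at least $10\sigma$ below $\vartheta_t$, so the last term has conditional mean at most $0.02$. Fact C controls the middle term. Given all earlier blocks, the expected number of false answers in a block is therefore at most

$$
0.03D+C_0\sqrt{KD}\le D/24,
$$

where we take $D$ to be a sufficiently large constant multiple of $3K$.

Use $q=\lceil6d/D+288\log(2/\gamma)\rceil$ blocks, so that $T=qD/3\ge2d$. Apply (1) to the fractions of false answers in the blocks. On a safe grid, the search succeeds with probability at least $1-\gamma/2$, and then $|\theta_{j^\star}-\mu^\star|\le60\sigma$.

Return the median of the three grid points found. It is accurate whenever two safe searches succeed. The cost is $3qD=O(\Lambda+K\log(1/\gamma))$. ∎

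### C.3 Proof of Theorem 8

Apply Lemma 7 with failure probability $\delta/2$, and condition on success. In a match with parameters $(\eta,\gamma)$, score each arm as follows.

1. Take a majority vote over $O(\log(1/\gamma))$ queries "$X\ge c-64\sigma$?". If the vote is negative, assign score $-\infty$.
2. Otherwise estimate the mean to accuracy $\eta/2$ by applying Fact A to $X-c$ with $s=68\sigma$. Use this estimate as the score.

The higher score wins.

By Chebyshev's inequality, a single answer is yes with probability at least $8/9$ if $\mu\ge c-61\sigma$, and at most $1/9$ if $\mu\le c-67\sigma$. Every $\varepsilon$-optimal arm is in the first case. Every arm outside the second case has $|\mu-c|\le67\sigma$, so Fact A applies to it.

Give each vote and each estimate failure probability $\gamma/4$. If one of the two arms is $\varepsilon$-optimal, then with probability at least $1-\gamma$ the better arm has a finite score and all finite scores are accurate. The winner is then within $\eta$ of the better arm. Lemma 16, with $M=0$ and failure probability $\delta/2$, finishes the proof. ∎

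### C.4 Proof of Proposition 9

The assumptions imply that $K\le\Lambda$ eventually and that $\log(1/\delta)\le S/K=o(\log\Lambda)$. In particular, $\Lambda^{-1/3}=o(\delta)$.

*Step 1: choose a pivot.* Run HashKnockout with parameters $(\sigma,\delta/5)$ on a uniformly random set of $\lceil\sqrt\Lambda\rceil$ arms. Call the output $a$. The random set misses the top $\lceil\Lambda^{2/3}\rceil$ arms with probability at most $\exp(-\Lambda^{1/6})$. Outside these two failure events, at most $\Lambda^{2/3}$ arms have mean above $\mu_a+\sigma$.

*Step 2: locate the pivot.* Apply Lemma 2 to $a$ with $p=\lceil\Lambda^{2/3}\rceil$ and failure probability $\delta/5$. The hidden anchor $c$ is one of at most $2^\Lambda$ lattice points in $[-2\lambda,2\lambda]$. Read its index with $\lceil\Lambda\rceil$ queries, each asking for one bit of the index of $\operatorname{rd}(X)$. All answers are correct except with probability $200\lceil\Lambda\rceil/p^2=O(\Lambda^{-1/3})$.

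*Step 3: split the arms.* Ask each arm "$X\ge c+\Lambda\sigma$?" and "$X\ge c-\Lambda\sigma$?". Call it *high* if the first answer is yes, *low* if both answers are no, and *middle* otherwise.

Except with probability $8K/\Lambda^2$, all these rewards lie within $\Lambda\sigma/2$ of their means. For large $\Lambda$, it follows that:

- low arms are worse than $a$;
- middle arms, which include $a$, have means within $2\Lambda\sigma$ of $c$;
- high arms have means above $\mu_a+\sigma$, so there are at most $\Lambda^{2/3}$ of them.

If there are more high arms than this, or no middle arm, stop with an arbitrary output.

*Step 4: finish.* Run AnchorKnockout on the middle arms, with range $2\Lambda\sigma$ about $c$. Then run HashKnockout on its winner together with the high arms. Use parameters $(\varepsilon/2,\delta/5)$ both times.

The output is $\varepsilon$-optimal except with probability $4\delta/5+o(\delta)$. The total cost is at most $\lceil\Lambda\rceil+O(S+\Lambda^{2/3}\log\Lambda)=(1+o(1))\Lambda$. ∎

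### C.5 Proof of Proposition 10

Run HashKnockout with parameters $(\sigma,\delta/3)$ to obtain an arm $a$. Let $a'$ be the virtual arm with reward $X_a-2\sigma$. Using range $2\lambda$, retain each arm $k$ that wins Compare$(k,a',\sigma,\delta/(3K))$. If all these calls succeed, $k^\star$ is retained and every retained mean is at least $\mu^\star-4\sigma$. The cost so far is $O(K\log(K/\delta)+K\log\Lambda)$.

Now run phased successive elimination, as in [1]. Let $J=\lceil\log_2(\sigma/\varepsilon)\rceil$ and $\rho_j=2^{-j}\sigma$. In phase $j=0,\dots,J$, apply Lemma 3 to every active arm with $\eta=\rho_j/2$ and failure probability $\delta/(3K(J+1))$.

On success, the hidden estimates have error at most $\rho_j/8$ and differ by less than $5\sigma$. The learner knows them modulo a common period of at least $1600\sigma$, so it knows their differences exactly. Remove the arms whose estimates are more than $\rho_j/2$ below the largest. Return a survivor when only one is left or phase $J$ ends. If the active set is empty or the residues are inconsistent, stop arbitrarily.

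With probability at least $1-\delta$, all calls succeed. Then $k^\star$ always survives, and every other survivor of phase $j$ has gap at most $3\rho_j/4$. The output is therefore $\varepsilon$-optimal, and arm $k$ is sampled only in phases with $\rho_j\ge\overline\Delta_k/2$. Summing the geometric costs gives $O(H_{\rm gap}\log(K(J+1)/\delta))$.

Finally, $H_{\rm gap}\ge K$. If $K\log\Lambda>\Lambda$, then $K\ge\sqrt\Lambda$, so $K\log\Lambda\le2H_{\rm gap}\log K$. Thus $K\log\Lambda$ may be replaced by the stated minimum. ∎

## Appendix D. Proofs for Section 4

### D.1 The hard prior and the structure of transcripts

Put $h=n/2$. Under the prior $P$, the string $x$ is uniform among strings with $h$ ones. Given $x$, the positions $j_1,\dots,j_m$ are independent and uniform on its ones. The prior $Q_i$ is the same, except that $j_i$ is uniform on the zeros of $x$.

Say that an algorithm *accepts* if it returns arm $0$. A PAC algorithm must accept with probability at least $1-\delta$ on the support of $P$, and with probability at most $\delta$ on the support of each $Q_i$.

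Let the seed $U$ consist of the algorithm's randomness and the noise variables of all rounds. It is independent of the instance. Given $U$, the algorithm is a binary decision tree in which each answer depends only on the mean of the queried arm. For the rest of this subsection, fix such a tree that stops on all of $\mathcal F_m$.

For a complete answer string $\pi$, let $R_i(\pi)$ be the set of strings $s$ for which the mean $\lambda\phi(s)$ is consistent with all answers of arm $i$ along $\pi$. An instance produces a given attainable transcript $\pi$ exactly when $x\in R_0(\pi)$ and $x_{<j_i}\in R_i(\pi)$ for all $1\le i\le m$.

For a pair $(x,\pi)$ of positive $P$-probability, define

$$
I_i:=\{j:x_j=1,\ x_{<j}\in R_i(\pi)\},\qquad a_i:=|I_i|\ge1,
$$

$$
b_i:=|\{j:x_j=0,\ x_{<j}\in R_i(\pi)\}|,
$$

$$
\beta:=\frac1m\sum_i\frac{b_i}{a_i},\qquad \kappa:=\frac1{m^2}\sum_{i\ne l}\frac{|I_i\cap I_l|}{a_ia_l}.
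$$

**Lemma 17 (Transcript identities).** *With expectations taken under $P$:*

1. $P(\pi\mid x)=\prod_i(a_i/h)$.
2. $\mathbb E[\beta\,\mathbf 1\{\text{accept}\}]\le\frac1m\sum_iQ_i(\text{accept})$.
3. $\mathbb E[\kappa]\le1/h$.

*Proof.* Given $x\in R_0(\pi)$, the transcript is $\pi$ exactly when $j_i\in I_i$ for all $i$. This proves part 1. It also shows that, given $(x,\pi)$, the positions $j_i$ are independent and uniform on the sets $I_i$.

The same calculation gives $Q_i(\pi\mid x)=(b_i/a_i)P(\pi\mid x)$. The law of $x$ is the same under both priors, so summing over accepting pairs of positive $P$-probability proves part 2.

Finally, $|I_i\cap I_l|/(a_ia_l)=P(j_i=j_l\mid x,\pi)$ for $i\ne l$. Its expectation is $P(j_i=j_l)=1/h$, which proves part 3. ∎

We now turn a transcript into a predictor for the bits of $x$. For a cutoff $d>0$, put

$$
r_i:=\lfloor\log_2(h/a_i)\rfloor,\qquad G:=\{i:r_i\le d\},
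$$

$$
w(s):=\frac1{mh}\sum_{i\in G}2^{r_i}\mathbf 1\{s\in R_i(\pi)\},\qquad q_j:=\frac1m\sum_{i\in G}\frac{\mathbf 1\{x_{<j}\in R_i(\pi)\}}{a_i}.
$$

The function $w$ is determined by $\pi$, $G$ and $(r_i)_{i\in G}$, with no further knowledge of $x$. Since $1/(2a_i)<2^{r_i}/h\le1/a_i$,

$$
q_j/2\le w(x_{<j})\le q_j.\tag{2}
$$

Moreover,

$$
\sum_{j:x_j=1}q_j=\frac{|G|}m,\qquad \sum_{j:x_j=0}q_j\le\beta,\qquad \sum_{j:x_j=1}q_j^2\le\kappa+\frac{2^{d+1}}{mh}.\tag{3}
$$

The first two relations follow from the definitions. For the third, expand the square. The off-diagonal terms sum to at most $\kappa$. The diagonal terms sum to $m^{-2}\sum_{i\in G}1/a_i$, and $1/a_i\le2^{d+1}/h$ for $i\in G$.

### D.2 A fixed predictor rarely succeeds

**Lemma 18.** *Fix $V>0$ and a nonnegative function $w$ on binary strings. At most a fraction $e^{-1/(256V)}$ of all $x\in\{0,1\}^n$ satisfy*

$$
\sum_{j:x_j=1}w(x_{<j})\ge\frac14,\qquad \sum_{j:x_j=0}w(x_{<j})\le\frac18,\qquad \sum_{j:x_j=1}w(x_{<j})^2\le V.\tag{4}
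$$

*Proof.* The function $f(u)=\log(2-e^{-u})$ has $f(0)=0$ and $f'(0)=1$. Also $f''(u)=-2e^u/(2e^u-1)^2\ge-2$ for $u\ge0$. Hence $f(u)\ge u-u^2$, that is,

$$
\tfrac12\big(e^{u-u^2}+e^{-u}\big)\le1\qquad(u\ge0).
$$

Let $x$ be uniform on $\{0,1\}^n$. Set $t=1/(16V)$, $u_j=t\,w(x_{<j})$ and

$$
Z:=\prod_{j:x_j=1}e^{u_j-u_j^2}\prod_{j:x_j=0}e^{-u_j}.
$$

Each $u_j$ depends only on earlier bits, so conditioning bit by bit gives $\mathbb E[Z]\le1$. On the event (4), we have $\log Z\ge t/8-t^2V=1/(256V)$. Markov's inequality completes the proof. ∎

### D.3 Proof of Theorem 11

Let $m=K-1$, and let $N$ be the largest expected stopping time on $\mathcal F_m$. We may assume $N<\infty$.

*Reduction to a bounded tree.* Run the algorithm independently $k_0$ times and accept by majority vote. Here $k_0$ is an absolute constant large enough to make the error at most $1/128$. Stop and reject if more than $T:=\lfloor128k_0N\rfloor$ queries would be needed. By Markov's inequality, the error on each instance is now at most $1/64$.

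Averaging over seeds yields a deterministic tree of depth at most $T$ with

$$
P(\text{reject})+\frac1m\sum_iQ_i(\text{accept})\le\frac1{32}.
$$

It suffices to prove $T=\Omega(m+\min\{n,m\log n\})$.

*A good event.* We claim that, with $P$-probability at least $1/2$,

$$
\beta\le\frac18,\qquad \kappa\le\frac8h,\qquad \sum_ir_i\le T+3.\tag{5}
$$

By Lemma 17(2), the first condition fails with probability at most

$$
P(\text{reject})+8\,\mathbb E[\beta\mathbf 1\{\text{accept}\}]\le1/4.
$$

By Lemma 17(3), the second fails with probability at most $1/8$. If the third fails, Lemma 17(1) gives $P(\pi\mid x)<2^{-T-3}$. The tree has at most $2^T$ leaves, so this has probability at most $1/8$. The claim follows.

A challenger that is never queried has $a_i=b_i=h$. On (5), at least $7m/8$ challengers are therefore queried. Hence

$$
T\ge7m/8,\qquad\text{and in particular } T\ge1.\tag{6}
$$

*Counting predictors.* Choose

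$$
d=\frac{2(T+3)}m,\qquad V=\frac{8+2^{d+1}/m}{h}.
$$

On (5) we have $|G|\ge m/2$. Relations (2) and (3) then show that $x$ and $w$ satisfy (4).

There are at most $2^T$ transcripts. The number of nonnegative integer vectors $(r_i)$ with sum at most $T+3$ is $\binom{T+3+m}{m}\le2^{T+3+m}$. So on (5), the function $w$ belongs to a fixed list of at most $2^{2T+m+3}$ functions.

At least half of the $\binom n{h}\ge2^n/(n+1)$ balanced strings thus satisfy (4) for some function on this list. Lemma 18 and a union bound give

$$
\frac1{2(n+1)}\le2^{2T+m+3}\,e^{-1/(256V)}.
$$

Take logarithms. By (6), $2T+m+4\le8T$, so

$$
8T+\log(n+1)\ \ge\ \frac{n}{512\,(8+2^{d+1}/m)}\ \ge\ 2^{-13}\min\{n,\;mn2^{-d}\}.\tag{7}
$$

*Conclusion.* If $d\ge\frac12\log_2n$, then $4T\ge T+3\ge\frac m4\log_2n$.

Otherwise $n2^{-d}\ge\sqrt n$. For $n$ above an absolute constant, $\log(n+1)\le2^{-14}\sqrt n$, and (7) yields

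$$
T\ge2^{-17}\min\{n,m\sqrt n\}\ge2^{-17}\min\{n,m\log n\}.
$$

For bounded $n$, the inequality $T\ge1$ suffices. Together with (6), this proves the theorem. ∎

### D.4 Proof of Theorem 12

Choose

$$
m=\min\big\{K-1,\ \lfloor n/\sqrt{\log n}\rfloor\big\},\qquad d=\tfrac12\log_2n .
$$

Then

$$
md/n\to\infty,\qquad 2^d/m\to0,\qquad m\log_2(d+2)=o(n).
$$

Let $N$ be the largest expected stopping time on $\mathcal F_m$. We may assume $N=O(n)$. Since the family is finite, almost every seed gives a tree that stops on all of it. Apply Appendix D.1 to each such tree, and take expectations over both $P$ and $U$. Entropies are measured in bits.

Given $U$, the transcripts form a prefix-free set, so $H(\pi\mid U)\le\mathbb E[\tau]\le N$. By Lemma 17(1),

$$
\mathbb E\sum_ir_i\le H(\pi\mid x,U)\le N.
$$

Consequently $\mathbb E[1-|G|/m]\le N/(md)=o(1)$.

Predict bit $j$ from the earlier bits by

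$$
\hat x_j:=\mathbf 1\{w(x_{<j})\ge1/(4h)\},
$$

and let $e_j:=\mathbf 1\{\hat x_j\ne x_j\}$.

*Errors at ones.* By (2), such an error implies $q_j<1/(2h)$. Using (3) and Lemma 17(3), the expected number of these errors is at most

$$
4h^2\,\mathbb E\sum_{j:x_j=1}\Big(q_j-\frac1h\Big)^2\le4h\Big(\frac{2^{d+1}}m+2\,\mathbb E\Big[1-\frac{|G|}m\Big]\Big)=o(n).
$$

*Errors at zeros.* Such an error implies $q_j\ge1/(4h)$. By (3), there are at most $\min\{h,4h\beta\}$ of them. By Lemma 17(2), their expected number is at most

$$
h\,P(\text{reject})+4h\,\mathbb E[\beta\mathbf 1\{\text{accept}\}]\le5h\delta=o(n).
$$

Thus $\mathbb E\sum_je_j=o(n)$. Subadditivity of entropy and concavity of the binary entropy function give $H(e_1,\dots,e_n)=o(n)$.

The data $(G,(r_i)_{i\in G})$ take at most $(d+2)^m$ values. Together with $(U,\pi)$ they determine $w$. From $w$ and the error vector, we recover $x$ bit by bit. Hence

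$$
H(x\mid\pi,U)\le m\log_2(d+2)+o(n)=o(n).
$$

Since $x$ is independent of $U$,

$$
N\ge H(\pi\mid U)\ge I(x;\pi\mid U)\ge\log_2\binom n{n/2}-o(n)=(1-o(1))\Lambda .
$$

Under $P$, the string $x$ and the best mean $\mu^\star=\lambda\phi(x)$ determine each other. This also proves the information statement that follows the theorem. ∎

### D.5 Proofs of Corollaries 13 and 14

*Corollary 13.* The upper bounds are Theorems 6 and 8. Fact B with $\Delta=3\varepsilon$ gives $N_{\rm thr}\ge N_{\rm set}=\Omega(S)$, and Theorem 11 supplies the range term for set queries. The first limit follows from Theorem 6. The second follows from Proposition 9 and Theorem 12.

It remains to show $N_{\rm thr}=\Omega(\Lambda)$; compare [3]. Let $Z=\lfloor\lambda/(2\sigma)\rfloor\ge4$, and choose $z$ uniformly from $\{0,\dots,Z-1\}$. Give two arms the deterministic rewards $2z\sigma$ and $(2z+1)\sigma$ in random order, and give all other arms reward $-\lambda$.

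As in Appendix D.3, an algorithm of expected cost $N$ yields a deterministic tree of depth $T=O(N)$ with average error at most $1/64$. This tree contains fewer than $2^T$ thresholds. If none lies in $[2z\sigma,(2z+1)\sigma]$, both orders produce the same output, and one of them is answered incorrectly. These intervals are disjoint, so

$$
\tfrac12\big(1-2^T/Z\big)\le1/64.
$$

Thus $2^T\ge Z/2$, which gives $T=\Omega(\Lambda)$. ∎

*Corollary 14.* Regard each player's integer as a deterministic arm, with $\sigma=1$, $\lambda=2^b$ and $\varepsilon=1/12$. A bit written on the blackboard is exactly the answer to a set query, and the public coins are the learner's randomness. Theorems 6 and 8 with $\delta=1/5$ give the upper bound. All means in $\mathcal F_{K-1}$ are integers in $(0,2^b)$, so Theorem 11 with zero noise gives the lower bound. ∎
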